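# Minimax ANOVA for directional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether $m$ samples of size $n$ on a sphere share the same location, each sample having its own unknown monotone angular function. For all $m\ge2$ and $n\ge2$ we determine, up to a logarithmic factor, the smallest departure from the null hypothesis that can be detected uniformly over this model. In average squared Hellinger distance it equals $n^{-5/6}m^{-1/4}$, $n^{-1}$, $n^{-2/3}m^{-1/3}$ or $n^{-1}m^{-1/4}$, with transitions at $m=n^{2/3}$, $m=n$ and $m=n^4$. The test attaining it is valid in finite samples and needs no smoothness, no finite Fisher information and no bound on the concentrations. We also solve the problem for tests obtained by inverting signed-rank tests. Their threshold is $n^{-3/4}m^{-1/4}$ throughout, so that the reduction to signs and ranks, which is free in the local asymptotic theory, in general has a polynomial cost.

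## 1 Introduction

A palaeomagnetic survey typically collects a few specimens at each of many sites, and the scatter of the measured directions changes from site to site. The basic question is whether all sites record the same direction. Suppose that the $i$th of $m$ samples is rotationally symmetric about $\theta_i\in\mathcal S^{k-1}$, with an unknown angular function $f_i$. The question is then the ANOVA problem
$$\mathcal H_0:\ \theta_1=\dots=\theta_m .$$

Large-sample solutions were given by Watson (1983) and Beran and Fisher (1998). Ley, Swan and Verdebout (2012) supplied an optimality theory. They showed that Watson's test is locally and asymptotically most stringent under Fisher–von Mises–Langevin laws, and they built signed-rank tests with this property at any prescribed regular $(f_1,\dots,f_m)$. The distribution-free tests of Hallin, Liu and Verdebout (2024) address the smaller null hypothesis of identical distributions. Paindaveine and Verdebout (2017, 2020) treat very weak and very strong concentration for one sample.

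In the existing optimality theory for $\mathcal H_0$, both $m$ and the $f_i$ stay fixed while the sample sizes diverge. That theory does not say what one test can guarantee over the whole model, and it does not cover many small samples, where no $f_i$ can be estimated. Our purpose is to settle both points. We measure departures from $\mathcal H_0$ by an average squared Hellinger distance and prove that, up to logarithms, the minimax detection threshold is

$$
\varepsilon(m,n)=\begin{cases}
n^{-5/6}m^{-1/4}, & m\le n^{2/3},\\
n^{-1}, & n^{2/3}\le m\le n,\\
n^{-2/3}m^{-1/3}, & n\le m\le n^4,\\
n^{-1}m^{-1/4}, & m\ge n^4 .
\end{cases}\tag{1}
$$

In particular, two specimens per site suffice for a uniformly consistent ANOVA as the number of sites grows. There is also a polynomial range of $m$ in which additional sites bring essentially no gain. For signed-rank tests the threshold is $n^{-3/4}m^{-1/4}$. This contrasts with the pointwise theory, in which the maximal invariant retains semi-parametric efficiency (Hallin and Werker 2003).

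The closest finite-sample results that we know concern estimation from one sample on the real line. Compton and Valiant (2025) show that the two-point Hellinger bound is nearly attainable for symmetric log-concave mixtures. For unknown symmetric unimodal densities they show that it is not, through a lower bound with exponent $9/10$. Wang and Gao (2026) obtain cost-free adaptation under a monotone hazard rate. The staircases behind the first line of (1), and the scan for asymmetry in Section 4, adapt ideas of Compton and Valiant. The other three lines come from different obstructions, which arise only with many samples.

Several other tools are borrowed. The lower bounds use the second moment method (Ingster and Suslina 2003), and our decoy samples are inspired by the masking argument of Batu *et al.* (2013). The test uses collision counts (Chan *et al.* 2014), data-driven partitions (Diakonikolas, Kane and Nikishkin 2015) and comparisons of spacings (Dümbgen and Walther 2008). It combines quadratic and scan statistics as in Lepski and Spokoiny (1999), and uses a majority vote over a Vapnik–Chervonenkis (VC) class as in Depersin (2020).

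Section 2 describes the model. Section 3 states the main theorem and its lower bound, and Section 4 constructs the test. Section 5 treats signs and ranks. All proofs are in the Appendix.

## 2 Rotational symmetry and separated alternatives

Let $\sigma$ be the uniform probability on $\mathcal S^{k-1}$, $k\ge2$. Put $d=k-1$ and $\angle(x,y)=\arccos(x'y)$. The cap $\mathrm{Cap}(\theta,t)=\{x:\angle(x,\theta)\le t\}$ has measure $v(t)\asymp\min(t,1)^d$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $k$. We write $N=mn$ and $L=\log N$.

**Assumption A.** There are $m\ge2$ independent samples of size $n\ge2$. The $i$th is i.i.d. with law $P_i=P_{\theta_i,f_i}$, whose $\sigma$-density is $f_i(\angle(x,\theta_i))$ for a nonincreasing $f_i:(0,\pi]\to[0,\infty)$.

This is the model of Ley *et al.* (2012), written in terms of the angle and without their regularity conditions. Given a candidate pole $\theta$, write
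$$x=\cos r\ \theta+\sin r\ S,\qquad \iota x=\cos r\ \theta-\sin r\ S .$$
We call $r=\angle(x,\theta)$ the *radius*, the unit vector $S\perp\theta$ the *sign*, and $\iota x$ the *mirror image* of $x$. Under $P_{\theta,f}$ the sign is independent of the radius and has the uniform law $\omega$ on the equator, which consists of two points if $k=2$.

Let $H_f(\delta)=\int(\sqrt{dP_{\theta,f}}-\sqrt{dP_{\tilde\theta,f}})^2$, where $\angle(\theta,\tilde\theta)=\delta$. The departure from $\mathcal H_0$ is measured by
$$D=\inf_{\theta}\frac1m\sum_{i=1}^mH_{f_i}\big(\angle(\theta_i,\theta)\big).$$
Under the local alternatives of Ley *et al.* (2012), $4mnD$ converges to the non-centrality parameter of the optimal parametric test. Unlike that parameter, $D$ is defined on the whole model.

**Assumption B.** $\theta_i'\theta_j\ge0$ for all $i,j$.

In palaeomagnetic terms, the polarities have been aligned. We denote by $\mathcal H_1(\epsilon)$ the set of parameters satisfying Assumptions A and B and $D\ge\epsilon$.

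**Remark 1.** Reversals must be excluded. Consider the densities $1+z\theta_0'x$ with $z$ drawn independently for each sample. The law of the data depends only on the first $n$ moments of $z$. The moments of the uniform law on $[0,1]$ are interior to the moment space of $[0,1]$. After mixing in a small atom at $-1/2$, they are therefore still the moments of a law on $[0,1]$. Thus, without Assumption B and for fixed $n$, the threshold would not tend to zero as $m\to\infty$.

**Lemma 2.1.** *The function $H_f$ is nondecreasing, and $H_f(\min(2\delta,\pi))\le4H_f(\delta)$. Fix $\theta$, put $\delta_i=\min\{\angle(\theta_i,\theta),\angle(\theta_i,-\theta)\}$, and let $j$ minimize $\delta_j$. Under Assumption B,*
$$H_{f_i}(\delta_i)\ge\tfrac14H_{f_i}\big(\angle(\theta_i,\theta_j)\big)\quad\text{for all }i .$$
*In particular $\sum_iH_{f_i}(\delta_i)\ge mD/4$.*

## 3 The detection threshold

Fix $\alpha\in(0,1/2)$. Let $\epsilon^*(m,n)$ be the infimum of those $\epsilon$ for which some test, possibly randomized, has level $\alpha$ on $\mathcal H_0$ and power at least $1-\alpha$ on $\mathcal H_1(\epsilon)$.

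**Theorem 3.1.** *There are $c,C>0$, depending only on $k$ and $\alpha$, such that for all $m,n\ge2$*
$$c\,\varepsilon(m,n)\le\epsilon^*(m,n)\le C(\log mn)^{10}\,\varepsilon(m,n),$$
*where $\varepsilon(m,n)$ is given by (1).*

A chi-square approximation with $(m-1)(k-1)$ degrees of freedom would suggest the threshold $1/(n\sqrt m)$. The rate (1) exceeds this by a factor of at least $(mn)^{1/6}$ in every regime. Since observations can be discarded, the theorem also holds for unequal sample sizes with bounded ratios.

The upper bound follows from Proposition 4.3 below, and the lower bound from the next result.

**Proposition 3.2.** *For every $\gamma>0$ there is $c=c(k,\gamma)>0$ such that every test $\phi$ satisfies*
$$\inf_{\mathcal H_1(c\,\varepsilon(m,n))}\mathrm E\phi\le\sup_{\mathcal H_0}\mathrm E\phi+\gamma .$$

Three constructions are involved. A *staircase* has many steps, each too low to be located. A *bump* is a small cap of doubled density at an unknown place. A *decoy* is an unshifted sample whose innermost observations imitate those produced by a slightly shifted bump.

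## 4 Mirror tests

We first test whether a given $\theta$ is the common location, and then reject $\mathcal H_0$ if every $\theta$ is discarded. In this section $N$ exceeds a constant depending on $k$. The constants $C_1,\dots,C_4$ depend on $k$ only and are chosen sufficiently large, in this order.

### Where a shift becomes visible

A *box* is a set $A=I\times E=\{r\in I,\ S\in E\}$, where $I$ is an interval and $E$ is a cap of the equator. Consider one law $P=P_{\theta_1,f}$, with density $g$, where
$$\theta_1=\cos\delta\ \theta+\sin\delta\ u,\qquad0<\delta\le\pi/2 .$$
Let $Q$ be the law of $r$ under $P$, let $F=P_{\theta,f}$, and put $r_1=\angle(x,\theta_1)$. We identify a set of radii with the corresponding zone of the sphere. Since
$$\cos r_1=\cos r\cos\delta+\sin r\sin\delta\ u'S,\tag{2}$$
the density $g$ is nondecreasing in $u'S$ for fixed $r$. Hence $e(A)=P(A)-P(\iota A)$ is a positive measure on $\{u'S>0\}$. Put $\xi(A)=e(A)^2/P(A)$, with $0/0=0$.

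We call a box *forward* if $E$ has centre $u$ and radius at most $\pi/4$, and $r_1\le r$ on the box. A forward box satisfies
$$\xi(A)\le e(A),\qquad Q(I)\omega(E)\le P(A),\qquad F(I)\omega(E)\le P(A).\tag{3}$$

The next result reduces an arbitrary angular function to one box and one staircase.

**Proposition 4.1.** *Let $E_*=\{u'S\ge3/4\}$. There exist a forward box $A_0$, finitely many mutually disjoint forward boxes $A_j=I_j\times E_*$ ($j\in\mathcal J$, $j\ge1$), all contained in $\{r\le N^3\delta\}$, and numbers $\beta_j\in(0,1]$, such that, with $p_j=Q(I_j)$:*

*(i) $H_f(\delta)\lesssim L\,\xi(A_0)+\sum_{\mathcal J}p_j\beta_j^2+N^{-2}$;*

*(ii) $e(A_j)\gtrsim p_j\beta_j$, $\ p_j\beta_j^2\lesssim\xi(A_0)$ and $\sum_{\mathcal J}\beta_j\lesssim L$;*

*(iii) each $I_j$ lies in an interval $\hat I_j$ with $Q(\hat I_j)\lesssim p_j$ such that, for some $y_j>0$, we have $g\ge y_j$ at radii below $\hat I_j$ and $g\le(1-\beta_j)y_j$ at radii above it.*

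### Testing a given pole

The first $n_0=\lfloor(n-1)/2\rfloor$ observations of each sample serve as a pilot. For an integer $s$, let $b=\max(1,\lfloor n_0/s\rfloor)$ and cut $[0,\pi]$ at the ordered pilot radii of indices $s,2s,\dots,(b-1)s$. This gives the *$s$-blocks* $J_1,\dots,J_b$ of the sample.

Put $s_0=\lceil C_2L\rceil$. For $\beta\in\{1,\frac12,\frac14,\dots\}$, an $s_0\beta^{-2}$-block $J_t$ is *$\beta$-flagged* if
$$t\le2,\qquad\text{or}\quad t\ge b-2,\qquad\text{or}\quad\Big|\log\frac{\sigma(J_{t+2})}{\sigma(J_{t-2})}\Big|\ge\frac\beta2 .$$

A *mesh* is a number $a\in\{a_0,a_0/2,\dots\}$ with $a\ge N^{-2}$, where $a_0=1/(10\sqrt k)$. Round the coordinates of $S$ to $a\mathbb Z$, with ties resolved towards zero. This divides the equator into classes of diameter at most $1/10$ and $\omega$-measure $\lesssim a^{d-1}$.

A *design* specifies a mesh and, for each sample, disjoint sets of radii called radial cells. We use three kinds.

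* **Coarse grids.** For $s\in\{s_0,2s_0,4s_0,\dots\}$ with $s\le N^{2k}$, and any mesh, the radial cells are the $s$-blocks.
* **Fine grids.** For $s\in\{s_0/2,s_0/4,\dots\}$ with $s\ge1/N$, and any mesh, each $s_0$-block that is not $1$-flagged is cut into $s_0/s$ intervals of equal $\sigma$-measure.
* **Pooled designs.** For dyadic $\beta\in[1/N,1]$ and mesh $a_0$, the only radial cell is the union of the first $\lceil C_3L^2/\beta\rceil$ $\beta$-flagged blocks, or of all of them if there are fewer.

Each design is formed at both $\theta$ and $-\theta$, which gives $R\lesssim L^2$ designs in total.

A *cell* is the product of a radial cell and a class of signs. The map $\iota$ pairs each cell with a different one, and the points $\pm\theta$ belong to no cell. Let $\kappa_i(x,y)$ equal $1$ if $x,y$ lie in the same cell of sample $i$, $-1$ if they lie in mirror cells, and $0$ otherwise. Summing over the non-pilot observations, define
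$$T=\sum_i\sum_{j\ne l}\kappa_i(X_{ij},X_{il}),\qquad W=\sum_i\sum_{j\ne l}\kappa_i(X_{ij},X_{il})^2 .$$
The *mirror test* $\psi_\theta$ rejects if $T>\sqrt{20RW}$ for some design.

We shall apply it to parts of the data. In the next statement $N$ is therefore any sufficiently large number with $N\ge mn$.

**Proposition 4.2.** *Consider at most $m$ samples of size $n\ge2$ as in Assumption A. Put $\lambda_i=nH_{f_i}(\delta_i)$, with $\delta_i$ as in Lemma 2.1, and $\Lambda=\sum_i\lambda_i$. There is $C=C(k)$ such that the following hold.*

*(i) If all $\theta_i$ equal $\theta$, then $\mathrm E\psi_\theta\le0.1$.*

*(ii) Suppose that*
$$n\big(\sqrt{P_i(A)}-\sqrt{P_i(\iota A)}\big)^2\le16C_1^2L\quad\text{for all }i\text{ and all boxes }A.\tag{4}$$
*If $\Lambda\ge CL^9\,mn\,\varepsilon(m,n)$, then $\mathrm E\psi_\theta\ge0.9$.*

*(iii) If only coarse grids are used, then (i) holds, and (ii) holds with $n^{-3/4}m^{-1/4}$ in place of $\varepsilon(m,n)$.*

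### Eliminating the pole

Let $B=\lceil C_4L\rceil$ and form $B$ batches of data. If $n\ge2B$, each batch receives $\lfloor n/B\rfloor$ observations from every sample. Otherwise whole samples are assigned to batches independently and uniformly at random.

Let $\hat P_i$ be the empirical law of the full $i$th sample. We *discard* $\theta$ if $\psi_\theta$ rejects in more than half of the batches, or if
$$\Big|\sqrt{\hat P_i(A)}-\sqrt{\hat P_i(\iota A)}\Big|>2C_1\sqrt{L/n}\quad\text{for some }i\text{ and some box }A.\tag{5}$$
The test $\phi^*$ rejects $\mathcal H_0$ when every $\theta\in\mathcal S^{k-1}$ is discarded.

**Proposition 4.3.** *For some $C=C(k)$, the test $\phi^*$ has level $1/N$ on $\mathcal H_0$ and power at least $1-1/N$ on $\mathcal H_1(CL^{10}\varepsilon(m,n))$. If only coarse grids are used, the same holds with $n^{-3/4}m^{-1/4}$ in place of $\varepsilon(m,n)$.*

This gives the upper bound of Theorem 3.1 for large $N$. For bounded $N$ that bound is trivial, because $D\le2$.

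**Remark 2.** One may reject whenever either $\phi^*$ or a test of Ley *et al.* (2012) rejects. By contiguity, the combined test keeps the pointwise asymptotic level and local optimality of the latter, and it gains the uniform power of the former.

## 5 Rank-based tests

For a given $\theta$, the invariance argument of Ley *et al.* (2012) reduces the data to the signs and the within-sample ranks of the radii. We call $\phi$ a *signed-rank test of level $\alpha$* if, for every $\theta$, we have $\phi\le\phi_\theta$ for some level-$\alpha$ test $\phi_\theta$ of $\theta_1=\dots=\theta_m=\theta$ that depends only on the signs and ranks at $\theta$. Thus $\phi$ rejects only when a signed-rank confidence region for the common location is empty. The $\phi_\theta$ are otherwise arbitrary.

Define $\epsilon^*_{\rm rank}(m,n)$ like $\epsilon^*(m,n)$, but over these tests only.

**Theorem 5.1.** *There are $c,C>0$, depending only on $k$ and $\alpha$, such that for all $m,n\ge2$*
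$$c\,n^{-3/4}m^{-1/4}\le\epsilon^*_{\rm rank}(m,n)\le C(\log mn)^{10}\,n^{-3/4}m^{-1/4}.$$

The lower bound holds even if the null pole is given and the signs and ranks are computed there. We make no claim about ranks aligned at an estimated pole, since the estimator may carry other information.

**Table 1.** Detection thresholds and the cost of using signs and ranks, up to logarithmic factors.

| Range of $m$ | $\epsilon^*$ | Least favourable case | $\epsilon^*_{\rm rank}/\epsilon^*$ |
|---|---|---|---|
| $m\le n^{2/3}$ | $n^{-5/6}m^{-1/4}$ | staircases | $n^{1/12}$ |
| $n^{2/3}\le m\le n$ | $n^{-1}$ | bumps | $(n/m)^{1/4}$ |
| $n\le m\le n^4$ | $n^{-2/3}m^{-1/3}$ | bumps | $(m/n)^{1/12}$ |
| $m\ge n^4$ | $n^{-1}m^{-1/4}$ | bumps and decoys | $n^{1/4}$ |

Up to logarithms, signed-rank tests are thus optimal exactly when $n$ is bounded or $m\asymp n$. Ranks discard the spacings between radii, and the test of Section 4 uses these in two ways. For $m<n$ they indicate where the density drops. For $m>n$ they identify pairs of observations that are much closer than typical neighbours.

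We have not determined the exact logarithmic factors or the dependence on $k$. The test $\phi^*$ is designed to establish the threshold, and its constants have not been tuned for practical use.

## Appendix

**Proof of Lemma 2.1.** The function $\sqrt f(\angle(\cdot,\theta))$ is a positive mixture of indicators of caps centred at $\theta$. The measure of the intersection of two caps is nonincreasing in the distance between their centres. Hence $H_f$ is nondecreasing. The doubling bound is the triangle inequality for $\sqrt{H_f}$. Under Assumption B, $\angle(\theta_i,\theta_j)$ is the distance between the axes $\pm\theta_i$ and $\pm\theta_j$, so it is at most $\delta_i+\delta_j\le2\delta_i$. ∎

**Proof of Proposition 3.2.** Fix a pole $\theta_0$, to which radii and signs now refer. Let $c_0=c_0(k,\gamma)$ be small.

Call $\lfloor m/2\rfloor$ samples *active* and the others *anchors*. The anchors have location $\theta_0$ and the same fixed angular function $f^\circ$ under both hypotheses. The parameters of the active samples are drawn independently, from a null prior with location $\theta_0$ or from an alternative prior with locations in $\mathrm{Cap}(\theta_0,\pi/4)$. Assumption B then holds.

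Let $\chi^2$ be the chi-square divergence between the two mixture laws of one active sample. The laws of the full data are within total variation $(e^{m\chi^2}-1)^{1/2}$. Suppose that a quarter of the active samples lie at distance at least $\delta$ from $\theta_0$ and satisfy $\min\{H_{f_i}(\delta/2),H_{f^\circ}(\delta/2)\}\ge h$. Pairing each of them with an anchor shows that $D\ge h/12$. It is therefore enough to make $m\chi^2$ small while this event has probability close to one.

Write $\theta_u=\cos\delta\ \theta_0+\sin\delta\ u$ with $u\sim\omega$. We use the following fact:

> (M) If $\delta<\rho<\pi-\delta$, the average over $u$ of the indicator of $\mathrm{Cap}(\theta_u,\rho)$ is a nonincreasing function of $r$.

Indeed, by (2) the cap is $\{u'S\ge(\cos\rho-\cos r\cos\delta)/(\sin r\sin\delta)\}$. The derivative of this threshold in $r$ has the sign of $\cos\delta-\cos\rho\cos r$, which is positive.

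*Bumps.* Let $w=c_0\min(n^{-1},n^{-2/3}m^{-1/3})$ and $v(\rho)=w$. Let $f^\circ=(1+1\{r\le\rho\})/(1+w)$, and let $g_\theta$ be the density of $P_{\theta,f^\circ}$. Under the alternative an active sample has density $g_\theta$, with $\theta$ uniform on $\mathrm{Cap}(\theta_0,\pi/4)$. Under the null it has density $\bar g=\mathrm E g_\theta$, which is nonincreasing in $r$ by the property of caps used in Lemma 2.1.

We have $\bar g\ge1/2$ and $|g_\theta-\bar g|\lesssim1_{\mathrm{Cap}(\theta,\rho)}+w$. For independent $\theta,\tilde\theta$, the variable $z=\int(g_\theta-\bar g)(g_{\tilde\theta}-\bar g)\,\bar g^{-1}d\sigma$ is therefore centred and satisfies $|z|\lesssim w1\{\angle(\theta,\tilde\theta)\le2\rho\}+w^2$. Since $nw\le1$,
$$m\chi^2=m\big(\mathrm E(1+z)^n-1\big)\lesssim mn^2\,\mathrm Ez^2\lesssim mn^2w^3\le c_0^3 .$$
Moreover $H_{f^\circ}(2\rho)\gtrsim w$, and $\angle(\theta,\theta_0)<4\rho$ has probability $\lesssim c_0$. Markov's inequality gives $D\gtrsim w$ with probability $1-O(c_0)$. This proves the second and third regimes. It also proves the first for bounded $n$ and the fourth for bounded $m$.

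*Decoys.* Let $m$ be large. Put $w=c_0n^{-1}m^{-1/4}$, $v(\rho)=w$ and $\delta=\rho/2$. Let $\Gamma_u$ be the uniform law on $\mathrm{Cap}(\theta_u,\rho)$ and $\bar\Gamma=\mathrm E\Gamma_u$, which is monotone by (M).

Under both hypotheses, an active sample is with probability $1/2$ a decoy, with law $(1-1/n)\sigma+\bar\Gamma/n$. Otherwise its law is $(1-w)\sigma+w\Gamma_u$ under the alternative and $(1-w)\sigma+w\bar\Gamma$ under the null. Take $f^\circ=1-w+1\{r\le\rho\}$, so that $H_{f^\circ}(\delta/2)\gtrsim w$. As $m$ is large, $D\gtrsim w$ with probability close to one.

Reveal which observations come from the second mixture component. This can only increase $\chi^2$. Let $\chi_j^2$ be the divergence of $\mathrm E\Gamma_u^{\otimes j}$ from $\bar\Gamma^{\otimes j}$. Then $\chi_0^2=\chi_1^2=0$. Integrating first over the sign gives $\int(d\Gamma_u)^2/d\bar\Gamma\le v(\rho+\delta)/v(\rho)\le C$, so $\chi_j^2\le C^j$ by convexity. If $b_w$ denotes the Binomial$(n,w)$ mass function, then
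$$\chi^2\le\sum_{j\ge2}\frac{b_w(j)^2}{b_{1/n}(j)}\chi_j^2\le4\sum_{j\ge2}(Cn^2w^2)^j\lesssim\frac{c_0^4}m .$$
This proves the fourth regime.

*Staircases.* Let $\rho_1<\dots<\rho_K$ lie in a fixed compact subset of $(0,\pi)$ and be more than $2\delta$ apart, with $\delta$ small. Put
$$G_u(x)=1+K^{-1}\sum_{l=1}^K1\{\angle(x,\theta_u)\le\rho_l\},\qquad\bar G=\mathrm E_uG_u,\qquad\Delta_u=G_u/\bar G-1 .$$
After normalization $G_u$ is a density with location $\theta_u$, and by (M) $\bar G$ is one with location $\theta_0$. The function $\Delta_u$ averages to zero over $u$, and also over $S$. The angular function $f$ of $G_u$ and the function $\Delta_u$ satisfy
$$|\Delta_u|\le K^{-1}\sum_l1\{|r-\rho_l|\le\delta\},\qquad H_f(\delta/2)\gtrsim\delta/K.\tag{6}$$
For the second bound, note that each step contributes $\gtrsim K^{-2}$ on a symmetric difference of caps of measure $\gtrsim\delta$. The anchors receive any fixed staircase with $K$ steps.

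Now let $m\le n^{2/3}$, with $n$ large. Take $K=\lceil n^{1/3}\rceil$, $\eta=c_0K^{-1/2}m^{-1/4}$ and $\delta=\eta/K$. Divide $[\pi/3,2\pi/3]$ into $K$ equal bands, and draw the $\rho_l$ independently and uniformly from their middle thirds. Use $G_u$ under the alternative and $\bar G$ under the null. By (6), $D\gtrsim c_0n^{-5/6}m^{-1/4}$.

We may replace each active sample by a Poisson process of intensity $2nG_u$ or $2n\bar G$, since all these processes have at least $n$ points except with probability $me^{-cn}$. Given $u$, the bands are now independent. Hence
$$1+\chi^2=\mathrm E_{u,\tilde u}\prod_l\big(1+z_l(u,\tilde u)\big),$$
where $1+z_l$ is the null expectation of the product of the likelihood ratios of band $l$ for $u$ and $\tilde u$.

Fix a band. Let $q_\rho$ be the density of the null process on it when the step is at $\rho$. This density depends only on the radii $r_j$ of the points. Integrating out the signs gives
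$$z_l=\mathrm E_{\rho,\tilde\rho}\int\frac{q_\rho q_{\tilde\rho}}{\mathrm E_{\hat\rho}q_{\hat\rho}}\Big[\prod_j(1+\zeta(r_j))-1\Big],\qquad\zeta(r)=\int\Delta_{\rho,u}\Delta_{\tilde\rho,\tilde u}\,d\omega .$$
Here $|\zeta|\le\zeta^*:=K^{-2}1\{|r-\rho|\le\delta,\ |r-\tilde\rho|\le\delta\}$.

By Jensen's inequality $1/\mathrm E q_{\hat\rho}\le\mathrm E(1/q_{\hat\rho})$. The function $q_\rho q_{\tilde\rho}/q_{\hat\rho}$ is the density of a Poisson process of intensity at most $8n$, multiplied by
$$\exp\Big(2n\int_{\rm band}\frac{(\bar G_\rho-\bar G_{\hat\rho})(\bar G_{\tilde\rho}-\bar G_{\hat\rho})}{\bar G_{\hat\rho}}\,d\sigma\Big)\le e^{Cn/K^3}\lesssim1 .$$
Let $y=8n\int\zeta^*d\sigma$. Then $y\lesssim\eta$, and $y=0$ unless $|\rho-\tilde\rho|\le2\delta$, an event of probability $\lesssim\eta$. Thus $|z_l|\lesssim\mathrm E(e^y-1)\lesssim\eta^2$.

The terms linear in $\zeta$ vanish on averaging over $u$, so $|\mathrm E_{u,\tilde u}z_l|\lesssim\mathrm E(e^y-1-y)\lesssim\eta^3$. Expanding the product, and using $K\eta^2\le c_0^2$ and $m\le K^2$, we get
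$$m\chi^2\lesssim m(K\eta^3+K^2\eta^4)\lesssim c_0^3 .$$
This proves the first regime. ∎

**Proof of Proposition 4.1.** Let $\xi^*$ be the supremum of $\xi$ over forward boxes contained in $\{r\le N^3\delta\}$. Choose such a box $A_0$ with $\xi(A_0)\ge\xi^*/2$. If $g\ge y$ on $A$ and $g\le\tilde y\le y$ on $\iota A$, then
$$\xi(A)\ge\big(\sqrt{P(A)}-\sqrt{P(\iota A)}\big)^2\ge\sigma(A)\big(\sqrt y-\sqrt{\tilde y}\big)^2.\tag{7}$$
Write $\sqrt f=\varphi_1+\varphi_2-\varphi_3$, where $\varphi_1=(\sqrt f-\sqrt{f(\delta)})_+$ and $\varphi_3=(\sqrt{f(\pi-\delta)}-\sqrt f)_+$. With norms in $L^2(\sigma)$,
$$H_f(\delta)\lesssim\|\varphi_1\|^2+\|\varphi_3\|^2+\|\varphi_2(r_1)-\varphi_2(r)\|^2 .$$
We repeatedly use the bound $f(t)v(t)\le1$.

*The mode.* For $t\le\delta/20$ let $A(t)=\{|r-\delta|\le t,\ \angle(S,u)\le3t/\delta\}$. Identity (2) can be written as
$$\sin^2\tfrac{r_1}2=\sin^2\tfrac{r-\delta}2+\sin r\sin\delta\,\sin^2\tfrac{\angle(S,u)}2 .$$
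Together with the triangle inequality, it gives $\mathrm{Cap}(\theta_1,t)\subset A(t)\subset\mathrm{Cap}(\theta_1,4t)$. So $A(t)$ is forward, $\sigma(A(t))\asymp v(t)$, and $r_1\ge9\delta/5$ on $\iota A(t)$.

Put $Y(t)=\int_{\mathrm{Cap}(\theta_1,t)}(g-f(\delta))\,d\sigma$. Then $e(A(t))\ge Y(t)$ and $P(\iota A(t))\lesssim f(\delta)v(t)$. Consequently
$$\xi^*\gtrsim\frac{Y(t)^2}{Y(t)+f(\delta)v(t)}\ge v(t)\varphi_1(t)^2 ,$$
where the last step uses $Y(t)\ge v(t)(f(t)-f(\delta))$. By monotonicity, $v(t)\varphi_1(t)^2\lesssim\xi^*$ for all $t\le\delta$.

At $t_*=\delta/N^2$ we have $f(\delta)v(t_*)\lesssim N^{-2}$, hence $Y(t_*)\lesssim\xi^*+N^{-2}$. Therefore
$$\|\varphi_1\|^2\lesssim Y(t_*)+\xi^*\log\frac{v(\delta)}{v(t_*)}\lesssim L\xi^*+N^{-2}.$$

*The antipode.* We have $\varphi_3^2\le f(\pi/2)\le2$. If $N^3\delta<\pi$, then $\|\varphi_3\|^2\le2v(\delta)\lesssim N^{-2}$.

Otherwise consider the box $-\iota A(t)$. On it $r_1\le\pi-9\delta/5$, so it is forward, and on its mirror image $r_1\ge\pi-4t$. By (7) and monotonicity, $v(t)\varphi_3(\pi-t)^2\lesssim\xi^*$ for $t\le\delta$. Hence
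$$\|\varphi_3\|^2\lesssim\int_0^1\min(1,\xi^*/y)\,dy\lesssim L\xi^*+N^{-2}.$$

*The remaining zone.* Let $\eta=\delta/40$ and $t_j=\delta+j\eta$, and in this proof write $f_j=f(t_j)$. For $j\ge0$ with $t_j\le\pi-\delta$, put $I_j=[t_j,t_{j+1})$ and $\sigma_j=\sigma(I_j)$. If $f_j>0$, put $\beta_j=1-f_{j+1}/f_j$. Then
$$h_j:=\sigma_j\big(\sqrt{f_j}-\sqrt{f_{j+1}}\big)^2\asymp\sigma_jf_j\beta_j^2 .$$
We have $|r-r_1|\le\delta$ and $\sigma(|r-t_j|\le2\delta)\lesssim\sigma_j$. The Cauchy–Schwarz inequality therefore gives $\|\varphi_2(r_1)-\varphi_2(r)\|^2\lesssim\sum_jh_j$.

For $\delta\le r\le\pi-\delta$, identity (2) gives
$$\cos r_1-\cos r=\sin r\sin\delta\,\big(u'S-\cot r\tan\tfrac\delta2\big),\qquad\big|\cot r\tan\tfrac\delta2\big|\le\tfrac12 .$$
Also $|\cos r_1-\cos r|\le|r_1-r|(\sin r+\delta)\le3|r_1-r|\sin r$. So if $|u'S|\ge3/4$, then $r-r_1$ has the sign of $u'S$ and absolute value at least $\sin\delta/12\ge2\eta$.

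Apply this at $r=t_j$, and then move by at most $\eta$ along the meridian. We obtain $r_1\le t_j$ on $I_j\times E_*$ and $r_1\ge t_{j+1}$ on its mirror image. This box is thus forward, and its $e$-measure is $\gtrsim\sigma_jf_j\beta_j$. By (7), $h_j\lesssim\xi^*$ for $j\le N^2$.

We now remove three sets of indices.

1. Those with $j>N^2$. We have $\sigma_j\lesssim v(t_j)/j$, $h_j\le\sigma_j(f_j-f_{j+1})$ and $\sum_jv(t_j)(f_j-f_{j+1})\le1$. These indices therefore contribute $\lesssim N^{-2}$ to $\sum_j h_j$.
2. Those with $j\le N^2$ and $\sigma_jf_j<N^{-4}$. They also contribute $\lesssim N^{-2}$. Let $j^*$ be the largest index left, if there is one. Then $f_{j^*}\gtrsim N^{-4-2d}\delta^{-d}$ and $f_0\lesssim\delta^{-d}$, so $\sum_{j\le j^*}\beta_j\le1+\log(f_0/f_{j^*})\lesssim L$.
3. Those with $j<100$, or $j>j^*-100$, or $f_{j-100}>2f_{j+100}$. There are $\lesssim L$ of them, so they contribute $\lesssim L\xi^*$.

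Let $\mathcal J$ consist of the remaining indices with $\beta_j>0$, and put $\hat I_j=[t_j-\delta,t_{j+1}+\delta]$. On this zone $g\asymp f_j$, so $p_j\asymp Q(\hat I_j)\asymp\sigma_jf_j$. All three assertions follow, with $y_j=f_j$. ∎

**Proof of Proposition 4.2.** For (i), condition on the pilots and on the unordered pairs $\{X_{ij},\iota X_{ij}\}$. Then $T$ is a quadratic form in independent fair signs, with mean $0$ and variance $2W$. Chebyshev's inequality and a union bound over the $R$ designs give (i). The power statements are proved in five steps.

*Step 1: a criterion for power.* Condition on the pilots and fix a design. For a pair $c$ of mirror cells of sample $i$, let $\pi_c$ and $e_c$ be the sum and the difference of their $P_i$-probabilities. Put
$$\mu_i=n^2\sum_ce_c^2,\qquad V_i=n^2\sum_c\pi_c^2,\qquad\mu=\sum_i\mu_i,\qquad V=\sum_iV_i .$$
At least $\max(2,n/2)$ observations of each sample are used. Hence $\mathrm ET\ge\mu/8$ and $\mathrm EW\le V$. The variance formula for U-statistics gives
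$$\operatorname{Var}T\le2V+4n^3\sum_i\sum_c\pi_ce_c^2\le2V+4\mu\sqrt V .$$
By the inequalities of Markov and Chebyshev, the conditional power is at least $0.95$ if some design satisfies
$$\mu>C'L\sqrt V\tag{8}$$
for a suitable $C'=C'(k)$. When $V\lesssim V^\circ+\mu$, it suffices that $\mu$ exceed a large multiple of $L\sqrt{V^\circ}+L^2$.

*Step 2: the blocks.* The $Q$-mass of a block is a sum of uniform spacings. By Chernoff's bound and the choice of $C_2$, the following holds with probability at least $0.99$, simultaneously for all samples, both poles and all block sizes $s\ge s_0$ with $b\ge2$:
$$\Big|\frac{(n_0+1)Q(J_t)}s-1\Big|\le\frac{\sqrt{s_0/s}}{100}\quad(t<b),\qquad\frac12\le\frac{(n_0+1)Q(J_b)}s\le4.\tag{9}$$
We work on this event. For one sample, write $\lambda=\lambda_i$ and $\delta=\delta_i$. Let $F$ have angular function $f_i$ and be centred at the point of $\{\theta,-\theta\}$ nearer to $\theta_i$. We claim:

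(a) Each $s$-block has $Q$-mass $\lesssim s/n$, and an interval $I$ meets $\lesssim1+nQ(I)/s$ of them.

(b) If $\lambda\le1$, each radial cell of a fine grid has $F$-mass $\asymp s/n$.

(c) If $\delta>0$ and radii are measured from the nearer pole, the number of $\beta$-flagged blocks meeting $[0,N^3\delta]$ is $\lesssim L/\beta+\lambda/L$.

Claim (a) follows from (9), and is trivial if $b=1$.

Call an $s_0\beta^{-2}$-block $J$ *faithful* if $|\log(F(J)/Q(J))|\le\beta/20$. Since $\sum_J(\sqrt{Q(J)}-\sqrt{F(J)})^2\le\lambda/n$, the number of unfaithful blocks is $\lesssim\lambda/L$. In particular there are none if $\lambda\le1$. The averages $\bar f_t=F(J_t)/\sigma(J_t)$ are monotone in $t$.

For (b), let $J_t$ be an $s_0$-block that is not $1$-flagged. By (9) and faithfulness, $\bar f_{t-2}\asymp\bar f_{t+2}$. The density of $F$ on $J_t$ lies between these two values, which proves (b) at either pole.

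For (c), let $J_t$ be flagged, with $3\le t\le b-3$ and $J_{t\pm2}$ faithful. Then
$$\log(\bar f_{t-2}/\bar f_{t+2})\ge\beta/2-\beta/10-\beta/40\ge\beta/4 .$$
Next, $Q([0,\delta/N^2])\le v(\delta/N^2)f_i(\delta/2)\lesssim N^{-2}$, so this interval lies within $J_1$. Every other faithful block contained in $[0,N^3\delta]$ therefore satisfies
$$N^{-1-3d}\delta^{-d}\lesssim\bar f_t\lesssim N^{2d}\delta^{-d}.$$
Telescoping along the residue classes of $t$ modulo $4$ proves (c).

*Step 3: bounds on $V_i$.* For every sample and at either pole,
$$V_i\lesssim\begin{cases}nsa^{d-1}+\mu_i&\text{for a coarse grid},\\ nsa^{d-1}+nL\lambda_i&\text{for a fine grid},\\ \min(n,L^3\beta^{-3})^2&\text{for a pooled design}.\end{cases}\tag{10}$$

For the first bound, the conditional density of $S$ given $r$ is nondecreasing in $u'S$. It is therefore bounded by a constant on $\{u'S\le1/10\}$. Of two mirror cells $J\times(\pm E)$, one lies in this set. Thus $\pi_c\lesssim Q(J)\omega(E)+|e_c|$, and (a) applies.

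For the second bound, suppose first that $\lambda_i\le1$. Then $\pi_c\le2F(c)+2(\sqrt{\pi_c}-\sqrt{F(c)})^2$, and (b) gives $V_i\lesssim nsa^{d-1}+\lambda_i^2$. If $\lambda_i>1$, then $\pi_c\lesssim L/n$ by (a), so $V_i\lesssim nL$.

The third bound follows directly from (a).

*Step 4: bounds on $\mu_i$.* Let $1/N\le\tau\le N$. A *$\tau$-grid* is a grid with some mesh $a$ and the smallest admissible $s\ge\tau a^{1-d}$. There are $\lesssim L$ of them. They satisfy $sa^{d-1}\asymp\tau$, and they are coarse if $\tau\ge s_0$.

For a large constant $C''$ and a sample with $\lambda\ge C''/N$, we claim:

(d) If $\tau\ge s_0$, some $\tau$-grid has $\mu_i\gtrsim\min(\lambda^2/L^2,\ \tau\lambda/L)$.

(e) If $\tau<s_0$ and $\lambda\le1$, then either the conclusion of (d) holds, or a pooled design with $\beta=1$ has $\mu_i\gtrsim\lambda^2/L^2$.

(f) If $\tau\ge s_0$ and $\lambda\ge C''L^{3/2}\sqrt\tau$, a $\tau$-grid of mesh $a_0$ has $\mu_i\gtrsim\tau\lambda$.

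(g) If $\lambda\ge C''L^2$, some pooled design, with parameter $\beta$, has $\mu_i\gtrsim\lambda^2/(L\beta)^2$.

Work at the nearer pole and apply Proposition 4.1. Put $x_0=n\xi(A_0)$ and $x_j=np_j\beta_j^2$. Then $\lambda\lesssim Lx_0+\sum_{\mathcal J}x_j$. Condition (4) gives $x_0\lesssim L$, and hence $x_j\lesssim L$.

A cell that meets a forward box lies in $\{u'S>0\}$, where $e$ is a positive measure. Suppose that $U_j$ are disjoint subsets of forward boxes and that $U_j$ is covered by $\nu_j$ cells. The Cauchy–Schwarz inequality then gives
$$\mu_i\ge\sum_j\big(n\,e(U_j)\big)^2/\nu_j.\tag{11}$$

*Proof of (d).* Suppose first that $x_0\gtrsim\lambda/L$, and write $A_0=I\times E$. Choose the mesh comparable to the larger of $N^{-2}$ and the radius of $E$. Then $E$ meets $O(1)$ classes, and $a^{d-1}\lesssim\omega(E)+N^{-2}$. By (a) and (3), $A_0$ meets $\lesssim1+nP(A_0)/\tau$ cells. Now (11) and (3) give $\mu_i\gtrsim\min(x_0^2,\tau x_0)$.

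Otherwise $\sum_{\mathcal J}x_j\gtrsim\lambda$, and we take mesh $a_0$. Since $\sum\beta_j^2\lesssim L$,
$$\mu_i\gtrsim\sum_{\mathcal J}\frac{(np_j\beta_j)^2}{1+np_j/\tau}\gtrsim\tau\sum_{np_j\ge\tau}x_j+\frac1L\Big(\sum_{np_j<\tau}x_j\Big)^2.\tag{12}$$
This proves (d).

*Proof of (e).* Choose the grid as in (d). If it is coarse, nothing changes. Otherwise let $\Omega$ be the union of the $1$-flagged blocks. Call a box *visible* if at least half of its $e$-measure lies at radii outside $\Omega$.

By (b) and the last inequality in (3), the part outside $\Omega$ of each box $A$ used above is covered by $\lesssim1+nP(A)/\tau$ cells. So the proof of (d) applies to visible boxes. It gives the first alternative if $A_0$ is visible in the first case, or if the visible $A_j$ carry half of $\sum x_j$ in the second.

If not, the boxes that are not visible have $e$-measure $\gtrsim\lambda/(nL)$ at radii in $\Omega\cap[0,N^3\delta]$, because $n\,e(A_j)\gtrsim x_j$ for $j\in\{0\}\cup\mathcal J$. By (c) and the choice of $C_3$, these radii belong to the pooled cell for $\beta=1$. That design has $O(1)$ cells, which gives the second alternative.

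*Proof of (f).* We have $Lx_0\lesssim L^2$ and
$$\sum_{np_j<\tau}x_j=\sum_{np_j<\tau}\beta_j\sqrt{np_jx_j}\lesssim L^{3/2}\sqrt\tau .$$
Thus $\sum_{np_j\ge\tau}x_j\gtrsim\lambda$, and (12) applies.

*Proof of (g).* Here $\sum x_j\gtrsim\lambda$, and the indices with $\beta_j\le N^{-1/2}$ contribute at most $1$. So for some dyadic $\beta\ge1/N$, the set $\mathcal J_\beta=\{j:\beta\le\beta_j<2\beta\}$ satisfies $\sum_{\mathcal J_\beta}x_j\gtrsim\lambda/L$. Since $|\mathcal J_\beta|\lesssim L/\beta$ and $x_j\lesssim L$, it follows that $\lambda\lesssim L^3/\beta$.

For $j\in\mathcal J_\beta$ we have $Q(\hat I_j)\lesssim L/(n\beta^2)$, with a constant that does not involve $C_2$. For $C_2$ large and $b\ge2$, the interval $\hat I_j$ therefore contains no whole $s_0\beta^{-2}$-block. If $J_t$ meets $I_j$ and $3\le t\le b-3$, then $J_{t-2}$ lies below $\hat I_j$ and $J_{t+2}$ lies above it. Proposition 4.1(iii) and (9) give
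$$\log\frac{\sigma(J_{t+2})}{\sigma(J_{t-2})}\ge\beta-\frac\beta{40}.$$
Hence every block meeting $I_j$ is flagged. By (c), these blocks are among the first $O(L^2/\beta)$ flagged ones, so they lie in the pooled cell. Consequently
$$\mu_i\gtrsim\Big(\sum_{\mathcal J_\beta}np_j\beta_j\Big)^2\gtrsim\frac{\lambda^2}{(L\beta)^2}.$$

*Step 5: summing over samples.* Let $\ell=n\,\varepsilon(m,n)$ in Part (ii) and $\ell=(n/m)^{1/4}$ in Part (iii), so that $\Lambda\ge CL^9m\ell$. Samples with $\lambda_i<x$ contribute at most $mx$ to $\Lambda$. All $\mu_i$ are nonnegative, so selecting one design out of $O(L)$ candidates loses a factor $O(L)$. We check (8) for large $C$. In each case the bound obtained for $\mu$ also exceeds a large multiple of $L^2$.

*Part (ii), $m\le n$.* Here $\ell=\max(1,n^{1/6}m^{-1/4})$, and the samples with $\lambda_i\ge C''L^2$ carry at least half of $\Lambda$. By (g) and the Cauchy–Schwarz inequality, some pooled design has $\mu\gtrsim\Lambda^2/(mL^3\beta^2)$. Since $\min(n,L^3\beta^{-3})\le n^{1/3}L^2\beta^{-2}$, the bound (10) gives
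$$\frac\mu{L\sqrt V}\gtrsim\frac{\Lambda^2}{L^6m^{3/2}n^{1/3}}\ge C^2 .$$

*Part (ii), $m>n$.* Here $\ell=\max\{(n/m)^{1/3},m^{-1/4}\}\le1$. Divide the samples with $\lambda_i\ge\ell$ into three groups: those with $\lambda_i>1$, and those with $\lambda_i\le1$ that satisfy the first or the second alternative of (e) for $\tau=\ell$. One group carries at least $\Lambda/6$.

* In the first case, (d) gives an $s_0$-grid with $\mu\gtrsim\Lambda/L^3\ge CL^6\sqrt{mn}$, while $V\lesssim mnL+\mu$.
* In the second case, some $\ell$-grid has $\mu\gtrsim\ell\Lambda/L^3$, while $V\lesssim nL\Lambda+\mu$. Moreover $\mu^2/(nL^3\Lambda)\gtrsim\ell^2\Lambda/(nL^9)\ge Cm\ell^3/n\ge C$.
* In the third case, a pooled design with $\beta=1$ has $\mu\gtrsim\Lambda^2/(mL^2)\ge C^2L^{16}\sqrt m$, while $V\lesssim mL^6$.

*Part (iii), $m\le n$.* Take $\tau=s_0\ell^2$. The samples covered by (f) carry at least half of $\Lambda$. So a coarse grid has $\mu\gtrsim\tau\Lambda\ge CL^9s_0m\ell^3$, while $V\lesssim mn\tau+\mu=s_0m^2\ell^6+\mu$.

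*Part (iii), $m>n$.* Apply (d) with $\tau=s_0$ to the samples with $\lambda_i\ge\ell$. A coarse grid has $\mu\gtrsim\ell\Lambda/L^3\ge CL^6\sqrt{mn}$, while $V\lesssim mnL+\mu$.

Thus (8) holds in all cases, and the power is at least $0.99\times0.95>0.9$. ∎

**Proof of Proposition 4.3.** We use two published results.

* A family of sets definable in an o-minimal structure has finite VC dimension (Laskowski 1992; van den Dries 1998, Chapter 5). We use the real field with restricted analytic functions, in which $\arccos$ and $v$ are definable.
* For a VC class with growth function $\mathbb S$ and an i.i.d. sample of size $n$, with probability at least $1-2\gamma$ every set in the class satisfies
$$\Big|\sqrt{\hat P(A)}-\sqrt{P(A)}\Big|\le2\sqrt{\big(\log\mathbb S(2n)+\log(4/\gamma)\big)/n}$$
(Boucheron, Bousquet and Lugosi 2005, Theorem 5.1).

The boxes, over all poles, form a definable family. We can therefore choose $C_1$ so that, with probability at least $1-1/(4N)$, we have $|\sqrt{\hat P_i(A)}-\sqrt{P_i(A)}|\le C_1\sqrt{L/n}$ for all samples, poles and boxes. On this event a true common location does not satisfy (5), and every $\theta$ violating (4) does. The level now follows from Proposition 4.2(i) and Hoeffding's inequality over the batches.

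For the power, let $\Theta$ be the non-random set of poles satisfying (4). We first check that Proposition 4.2 applies to every batch at every $\theta\in\Theta$.

If $n\ge2B$, this follows from Lemma 2.1, since replacing $n$ by $\lfloor n/B\rfloor$ multiplies either rate by at most $2B$.

If $n<2B$, fix a batch and an index $j$. The sum over the batch of $H_{f_i}(\angle(\theta_i,\theta_j))$ is a sum of independent variables in $[0,2]$. Its mean is at least $mD/B$, which exceeds a large multiple of $L$. By Chernoff's bound, all $mB$ such sums exceed $mD/(2B)$ with probability at least $1-1/(4N)$. Condition on such an assignment. By Lemma 2.1, every batch then has $\Lambda\ge nmD/(8B)$ at every pole, as required.

The batches are independent, and at each $\theta\in\Theta$ each of them fails to reject with probability at most $0.1$. Introduce an independent copy of every batch. If at least $B/2$ original batches fail at some $\theta\in\Theta$, then by Markov's inequality at most $B/5$ copies fail at that $\theta$ with probability at least $1/2$. Exchange each batch with its copy at random and apply Hoeffding's inequality. This gives
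$$\Pr(\text{at some }\theta\in\Theta\text{ at least }B/2\text{ batches fail})\le2\mathcal N e^{-0.045B},$$
where $\mathcal N$ bounds the number of patterns of decisions on the $2B$ batches as $\theta$ varies.

These decisions are determined by $N^{O(1)}$ inequalities. Each compares two radii, or compares a linear combination of boundedly many values $v(r)$ with a constant, or compares a coordinate of a sign with a constant. They are instances of finitely many definable families. By Sauer's lemma $\mathcal N\le N^{O(1)}$, with an exponent that does not depend on $C_4$. For $C_4$ large, the displayed probability is at most $1/(4N)$. ∎

**Proof of Theorem 5.1.** The coarse-grid statistics and the scan (5) depend only on the signs and ranks at $\theta$. The upper bound is therefore contained in Proposition 4.3 and its proof.

For the lower bound it suffices to bound the power of $\phi_{\theta_0}$. We use the anchors and staircases from the proof of Proposition 3.2, with $\chi^2$ now computed for the signs and ranks of one sample.

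Divide $[1/3,2/3]$ into $K$ equal intervals, and draw $q_1,\dots,q_K$ independently and uniformly from their middle thirds. Take the staircase whose $l$th cap has probability $q_l$. It exists because prescribing the probabilities and relative heights of the zones determines their volumes. Its steps lie in a fixed compact subset of $(0,\pi)$ and are $\gtrsim1/K$ apart. Shift it to $\theta_u$, with $K\delta$ small.

Let $U$ be the radius transformed by its own distribution function. The ranks of the radii are those of the $U$'s. Under the null, $(U,S)$ is uniform. Under the alternative, $U$ is uniform, and by (6) the pair $(U,S)$ has a density $1+\Delta$ with
$$|\Delta|\le K^{-1}\sum_l1\{|U-q_l|\le C\delta\}.$$
Below, tildes denote an independent copy.

*Case $m\le n$.* Take $K=\lceil(n/m)^{1/4}\rceil$ and $\delta=c_0K^2/n$. Then $K\delta\le8c_0$, and (6) gives $D\gtrsim c_0n^{-3/4}m^{-1/4}$. Even if the $U$'s are observed,
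$$1+\chi^2\le\mathrm E\big(1+\langle\Delta,\tilde\Delta\rangle\big)^n\le\prod_l\mathrm E\exp\big(2Cc_0\,1\{|q_l-\tilde q_l|\le2C\delta\}\big).$$
Each of these events has probability $\lesssim K\delta$. Hence $\chi^2\lesssim c_0K^2\delta\lesssim c_0^2/m$.

*Case $m>n$.* Take $K=1$ and $\delta=c_0n^{-3/4}m^{-1/4}$. Then $n\delta\le c_0$ and $D\gtrsim\delta$. Under both hypotheses, the rank vector is uniform and independent of the list of signs in rank order. This list has likelihood ratio $\mathrm E\prod_j(1+\Delta(U_{(j)},S_j))$, the expectation being over $q_1$, $u$ and the uniform order statistics. Therefore
$$1+\chi^2=\mathrm E\prod_j(1+\zeta_j),\qquad\zeta_j=\int\Delta(U_{(j)},S)\,\tilde\Delta(\tilde U_{(j)},S)\,d\omega(S).$$

Let $\mathcal A=\{j:|U_{(j)}-q_1|\le C\delta\}$. Then $|\zeta_j|\le1\{j\in\mathcal A\cap\tilde{\mathcal A}\}$, and averaging over $u$ gives $\mathrm E\zeta_j=0$. Thus
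$$\chi^2\le\sum_{|M|\ge2}\Pr(M\subset\mathcal A)^2 ,$$
the sum being over subsets $M$ of $\{1,\dots,n\}$. There are at most $n2^{t-1}$ sets $M$ with $\max M-\min M=t$. Each satisfies
$$\Pr(M\subset\mathcal A)\lesssim\delta\,\Pr(U_{(t)}\le2C\delta)\le\delta\,(2Cn\delta)^t .$$
Summing over $t\ge1$ gives $\chi^2\lesssim n^3\delta^4=c_0^4/m$.

In both cases, for $c_0$ small, the average power of $\phi_{\theta_0}$ is below $1-\alpha$. ∎

## References

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *J. ACM* **60**.

Beran, R. and Fisher, N. I. (1998). Nonparametric comparison of mean directions or mean axes. *Ann. Statist.* **26**.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9**.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *Proc. SODA*.

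Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. arXiv preprint.

Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. *Proc. FOCS*.

Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* **36**.

Hallin, M., Liu, H. and Verdebout, T. (2024). Nonparametric measure-transportation-based methods for directional data. *J. R. Stat. Soc. B* **86**. arXiv:2212.10345.

Hallin, M. and Werker, B. J. M. (2003). Semi-parametric efficiency, distribution-freeness and invariance. *Bernoulli* **9**.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* **45**.

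Lepski, O. V. and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* **5**.

Ley, C., Swan, Y. and Verdebout, T. (2012). Efficient ANOVA for directional data. arXiv:1205.4259.

Paindaveine, D. and Verdebout, T. (2017). Inference on the mode of weak directional signals: a Le Cam perspective on hypothesis testing near singularities. *Ann. Statist.* **45**.

Paindaveine, D. and Verdebout, T. (2020). Inference for spherical location under high concentration. *Ann. Statist.* **48**.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Watson, G. S. (1983). *Statistics on Spheres*. Wiley.
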